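# A SHORT PROOF OF DUALITY AND BILEVEL EXISTENCE FOR THE WEIGHTED TOTAL VARIATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theorems of Hintermüller and Rautenberg are given short, self-contained proofs. The setting is a bounded Lipschitz domain in $\mathbb R^\ell$ and a forward operator $K$ with $K^*K$ invertible. The first theorem identifies the Fenchel predual of the weighted total variation model for weights that are continuous and positive up to the boundary. The second provides an optimal weight for the associated bilevel problem, where the weights have a common positive lower bound and are penalized in $W^{1,r}$ with $r\ge2$ and $r>\ell$. The proofs use no density theorem for constraint sets, no abstract duality theorem, no compactness in $BV$, and no Mosco convergence.

**Key words.** Weighted total variation, Fenchel predual, bilevel optimization, one-sided mollification.

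**AMS subject classifications.** 94A08, 49N15, 49J40, 49K40

## 1. Introduction

A single regularization parameter has to serve both the flat and the detailed parts of an image. Hintermüller and Rautenberg [10] therefore replace it by a function $\alpha$ on the image domain $\Omega\subset\mathbb R^\ell$. Given data $f$ and a linear operator $K$, their model is

$$
\text{minimize}\quad J_P(u,\alpha):=\frac12|Ku-f|_{L^2}^2+\int_\Omega\alpha|\mathcal Du|\quad\text{over }u\in BV(\Omega)\cap L^2(\Omega).\tag{P}
$$

Assuming that $B:=K^*K$ is invertible, and writing $|v|_B^2:=(v,B^{-1}v)$, they pair (P) with the problem

$$
\text{minimize}\quad J_D(\mathbf p):=\frac12|\operatorname{div}\mathbf p+K^*f|_B^2\quad\text{over }\mathbf p\in\mathbf K(\alpha),\tag{D}
$$

where

$$
\mathbf K(\alpha):=\{\mathbf p\in H_0(\operatorname{div}):|\mathbf p(x)|_\infty\le\alpha(x)\text{ a.e. in }\Omega\}.
$$

Their theory has two central results. For positive $\alpha\in C(\overline\Omega)$, problem (P) is the Fenchel dual of (D) [10, Theorem 3.4]. Moreover, a bilevel problem $(\mathbb P)$, which selects a uniformly positive Sobolev weight subject to (D), has a solution [10, Theorem 4.3]. We prove these as Theorems 3.3 and 4.2 below, with no additional hypotheses and with no restriction on the dimension. The smoothed problems of [10, Sections 5 and 6] are not treated.

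Concerning earlier proofs, duality for constant weights is due to Hintermüller and Kunisch [8]. The extension in [10] combines Fenchel's theorem, the direct method in $BV(\Omega)$, and the density of smooth fields in $\mathbf K(\alpha)$ established in [9]. For $(\mathbb P)$, density is combined with a theorem of Boccardo and Murat to obtain Mosco convergence of the constraint sets, and an abstract stability result is then applied. Hintermüller, Holler and Papafitsoros [7] treat more general integrands by convex conjugation and relaxation. Pagliari, Papafitsoros, Raiţă and Vikelis [12] prove bilevel existence for general regularizers on the primal side, using weak-$*$ compactness and lower semicontinuity.

Our simplification is to let the bound move together with the field. If $\mathbf p$ is bounded by $\alpha$, then a cut-off or a mollification of $\mathbf p$ is bounded by the same cut-off or mollification of $\alpha$. A density theorem has to restore the original bound afterwards. Duality does not require this, since the modified bound is only integrated against $|\mathcal Dv|$. After this step, one completed square gives the dual problem, the absence of a duality gap, the unique solvability of (P), and the optimality system. The bilevel theorem needs none of this and follows from scaling the field by a constant.

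The individual devices are not new. Shifting and mollifying in boundary charts is the classical way to approximate on Lipschitz domains; see [1], and [4] for fields with integrable divergence. Solving (P) by a projection goes back to Chambolle [5]. For constant weights, the gap identity behind (3.5) appears in the work of Bartels and Kaltenbach [3]. The scaling in Lemma 4.1 is known from gradient constraints: we adapt the proof of Rodrigues and Santos [13, Theorem 2]. See also [11, Proposition 2.3], where the construction is credited to earlier work of Hintermüller and Rautenberg. Our contribution is to show that these elementary steps suffice for both theorems.

Section 2 lists the standard facts we use. Section 3 treats duality, and Section 4 treats the bilevel problem.

## 2. Notation and preliminaries

Let $\ell\ge1$, let $\Omega\subset\mathbb R^\ell$ be a bounded Lipschitz domain, and let $f\in L^2(\Omega)$. The operator $K$ is bounded and linear on $L^2(\Omega)$, and $B=K^*K$ is invertible. Thus $K$ is injective and $|\cdot|_B$ is an equivalent Hilbert norm on $L^2(\Omega)$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $|\cdot|_\infty$ for the maximum norm of $\mathbb R^\ell$.

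As in [10], the variation of an $\mathbb R^\ell$-valued measure is $|\boldsymbol\mu|:=\sum_i|\mu_i|$. Set

$$
\mathcal T:=\{\boldsymbol\psi\in C_c^\infty(\Omega)^\ell:|\boldsymbol\psi|_\infty\le1\}.
$$

Then every finite measure $\boldsymbol\mu$ on $\Omega$ and every $v\in L^2(\Omega)$ satisfy

$$
|\boldsymbol\mu|(\Omega)=\sup_{\boldsymbol\psi\in\mathcal T}\int_\Omega\boldsymbol\psi\cdot\mathrm d\boldsymbol\mu,
\qquad
v\in BV(\Omega)\iff\sup_{\boldsymbol\psi\in\mathcal T}(v,-\operatorname{div}\boldsymbol\psi)<\infty;\tag{2.1}
$$

see [2, Propositions 1.47 and 3.6]. For $v\in L^2(\Omega)\setminus BV(\Omega)$ we put $\int_\Omega\alpha|\mathcal Dv|:=+\infty$. In the dimensions $\ell\le2$ considered in [10], $BV(\Omega)\subset L^2(\Omega)$, so (P) is posed over all of $BV(\Omega)$. We also use that $W^{1,r}(\Omega)$ embeds compactly into $C(\overline\Omega)$ for $r>\ell$ [1].

The Hilbert space $H_0(\operatorname{div})$ consists of the fields $\mathbf p\in L^2(\Omega)^\ell$ with $\operatorname{div}\mathbf p\in L^2(\Omega)$ and zero normal trace. By Green's formula [6, Chapter I], such fields satisfy

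$$
\int_\Omega(\mathbf p\cdot\nabla\phi+\phi\operatorname{div}\mathbf p)\,\mathrm dx=0\qquad\forall\phi\in C_c^\infty(\mathbb R^\ell).\tag{2.2}
$$

In other words, extension by zero to $\mathbb R^\ell$ commutes with the divergence.

Finally, every point of $\overline\Omega$ has an open neighborhood $U$ for which there is a non-empty open ball $E$ with

$$
(U\cap\overline\Omega)+tE\subset\Omega\qquad\text{for }0<t\le1.\tag{2.3}
$$

This is clear at interior points. Near a boundary point, $\Omega$ is given in suitable coordinates by $x_\ell>g(x')$, with $g$ Lipschitz of constant $L$. There one takes $U$ small and $E$ inside the cone $\{z_\ell>L|z'|\}$, close to its vertex.

## 3. Duality between (P) and (D)

We begin with (D), which is a projection problem in a Hilbert space.

**Proposition 3.1.** *Let $0\le\alpha\in L^2(\Omega)$. Then* (D) *has a solution, and all solutions have the same divergence. If $\hat{\mathbf p}$ is a solution and $\hat u:=B^{-1}(\operatorname{div}\hat{\mathbf p}+K^*f)$, then*

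$$
(\hat u,-\operatorname{div}\mathbf p)\le(\hat u,-\operatorname{div}\hat{\mathbf p})\qquad\forall\mathbf p\in\mathbf K(\alpha).\tag{3.1}
$$

*Proof.* The set $\mathbf K(\alpha)$ is non-empty, convex and closed in $H_0(\operatorname{div})$, and it is bounded in $L^2(\Omega)^\ell$. Hence the continuous convex functional $J_D$ is coercive on it and attains its minimum. The divergence is unique because $J_D$ is a strictly convex function of $\operatorname{div}\mathbf p$. Inequality (3.1) is the first-order condition $J_D'(\hat{\mathbf p})(\mathbf p-\hat{\mathbf p})\ge0$. ∎

The link with the total variation is the following identity. Its statement is that of [10, Lemma 3.3], where it is derived from the density theorem. We prove it directly.

**Lemma 3.2.** *Let $\alpha\in C(\overline\Omega)$ be positive on $\overline\Omega$, and let $v\in L^2(\Omega)$. Then*

$$
N_\alpha(v):=\sup_{\mathbf p\in\mathbf K(\alpha)}(v,-\operatorname{div}\mathbf p)=\int_\Omega\alpha|\mathcal Dv|.\tag{3.2}
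$$

*Proof. Step 1: the inequality "$\ge$".* Let $\beta$ be a polynomial with $0<\beta\le\alpha$ on $\overline\Omega$. Then $\beta\boldsymbol\psi\in\mathbf K(\alpha)$ for all $\boldsymbol\psi\in\mathcal T$. If $v\notin BV(\Omega)$, a constant $\beta$ gives $N_\alpha(v)=+\infty$ by (2.1). If $v\in BV(\Omega)$, then (2.1) with $\boldsymbol\mu=\beta\,\mathcal Dv$ gives $N_\alpha(v)\ge\int_\Omega\beta|\mathcal Dv|$. By the Weierstrass theorem, we may let $\beta\to\alpha$ uniformly.

*Step 2: the inequality "$\le$".* Let $v\in BV(\Omega)$ and $\mathbf p\in\mathbf K(\alpha)$. Cover $\overline\Omega$ by finitely many sets $U_j$ as in (2.3), with balls $E_j$. Choose $0\le\theta_j\in C_c^\infty(U_j)$ with $\sum_j\theta_j=1$ on $\overline\Omega$. It suffices to show that

$$
(v,-\operatorname{div}(\theta_j\mathbf p))\le\int_\Omega\theta_j\alpha|\mathcal Dv|\tag{3.3}
$$

for each $j$, and then to sum.

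Extend $\mathbf q:=\theta_j\mathbf p$ and $a:=\theta_j\alpha$ by zero outside $\Omega$. By (2.2) and the product rule, $\operatorname{div}\mathbf q\in L^2(\mathbb R^\ell)$. Take $0\le\rho\in C_c^\infty(E_j)$ with $\int\rho=1$, and put $\rho_t:=t^{-\ell}\rho(\cdot/t)$ for $0<t\le1$. By (2.3), $\rho_t*\mathbf q\in C_c^\infty(\Omega)^\ell$. Since $|\mathbf q|_\infty\le a$ a.e., we have $|\rho_t*\mathbf q|_\infty\le\rho_t*a$ at every point. The definition of $\mathcal Dv$ therefore gives

$$
(v,-\rho_t*\operatorname{div}\mathbf q)=\int_\Omega(\rho_t*\mathbf q)\cdot\mathrm d\mathcal Dv\le\int_\Omega(\rho_t*a)|\mathcal Dv|.
$$

As $t\downarrow0$, $\rho_t*\operatorname{div}\mathbf q\to\operatorname{div}\mathbf q$ in $L^2$. Also $\rho_t*a\to a$ at every point of $\Omega$, with $0\le\rho_t*a\le\max\alpha$. Dominated convergence yields (3.3). ∎

To state the theorem, write $\Lambda:=-\operatorname{div}:H_0(\operatorname{div})\to L^2(\Omega)$, let $\mathcal F$ be the indicator function of $\mathbf K(\alpha)$, and set $\mathcal G(z):=\frac12|z-K^*f|_B^2$. Then (D) is the minimization of $\mathcal F(\mathbf p)+\mathcal G(\Lambda\mathbf p)$. By definition, its Fenchel dual is the maximization of $-\mathcal F^*(\Lambda^*u)-\mathcal G^*(-u)$ over $u\in L^2(\Omega)$, where $\mathcal F^*$ and $\mathcal G^*$ are the convex conjugates.

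**Theorem 3.3.** *Let $\alpha\in C(\overline\Omega)$ be positive on $\overline\Omega$. Then* (P) *is the Fenchel dual of* (D)*, that is,*

$$
\mathcal F^*(\Lambda^*u)+\mathcal G^*(-u)=J_P(u,\alpha)-\tfrac12|f|_{L^2}^2\qquad\forall u\in L^2(\Omega).
$$

*Problem* (P) *has exactly one solution $\hat u$. Every solution $\hat{\mathbf p}$ of* (D) *satisfies $J_P(\hat u,\alpha)+J_D(\hat{\mathbf p})=\frac12|f|_{L^2}^2$ and*

$$
B\hat u=\operatorname{div}\hat{\mathbf p}+K^*f,\qquad
\langle(-\operatorname{div})^*\hat u,\mathbf p-\hat{\mathbf p}\rangle\le0\quad\forall\mathbf p\in\mathbf K(\alpha).
$$

*Proof.* For $u,d\in L^2(\Omega)$, expanding the last square shows that

$$
(u,d)-\tfrac12|d+K^*f|_B^2=\tfrac12|Ku-f|_{L^2}^2-\tfrac12|f|_{L^2}^2-\tfrac12|Bu-d-K^*f|_B^2.\tag{3.4}
$$

Taking the supremum over $d$ gives $\mathcal G^*(-u)=\frac12|Ku-f|_{L^2}^2-\frac12|f|_{L^2}^2$. Since $\mathcal F^*(\Lambda^*u)=N_\alpha(u)$, the first assertion follows from Lemma 3.2.

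Now let $\hat{\mathbf p}$ solve (D), and define $\hat u$ as in Proposition 3.1. The two relations in the last display of the theorem are this definition and (3.1). With $d=\operatorname{div}\hat{\mathbf p}$, equations (3.4) and (3.2) give, for all $u\in L^2(\Omega)$,

$$
J_P(u,\alpha)+J_D(\hat{\mathbf p})-\tfrac12|f|_{L^2}^2
=\tfrac12|K(u-\hat u)|_{L^2}^2+\big[N_\alpha(u)-(u,-\operatorname{div}\hat{\mathbf p})\big].\tag{3.5}
$$

The bracket is non-negative, and by (3.1) it vanishes at $u=\hat u$. Since $K$ is injective, the right-hand side is zero at $\hat u$ and positive elsewhere. Hence $\hat u\in BV(\Omega)$, it is the only solution of (P), and there is no duality gap. ∎

**Remark 3.4.** A reader who takes (3.2) for constant weights as known (it underlies [8, Theorem 2.2]) can omit Step 2 of Lemma 3.2. Let $v\in BV(\Omega)\cap L^2(\Omega)$ and fix a constant $M>\max\alpha$. Since $\mathbf K(\alpha)+\mathbf K(M-\alpha)\subset\mathbf K(M)$, Step 1 gives

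$$
M|\mathcal Dv|(\Omega)=\int_\Omega\alpha|\mathcal Dv|+\int_\Omega(M-\alpha)|\mathcal Dv|
\le N_\alpha(v)+N_{M-\alpha}(v)\le N_M(v)=M|\mathcal Dv|(\Omega).
$$

This forces equality in Step 1 for both weights. Thus passing from constant to variable weights requires no further analysis at the boundary.

## 4. The bilevel problem for the weight

We recall the upper-level problem of [10]. Given a kernel $w\in L^\infty(\Omega\times\Omega)$ and numbers $0<\underline\sigma\le\overline\sigma$, define

$$
R(d)(x):=\int_\Omega w(x,y)\big(KB^{-1}(d+K^*f)-f\big)^2(y)\,\mathrm dy,
$$

$$
F(v):=\frac12\int_\Omega\Big(\max(v-\overline\sigma^2,0)^2+\min(v-\underline\sigma^2,0)^2\Big)\mathrm dx.
$$

The map $R:L^2(\Omega)\to L^\infty(\Omega)$ is continuous. Indeed, it is composed of a continuous affine map on $L^2$, the squaring map $L^2\to L^1$, and a bounded integral operator $L^1\to L^\infty$. The functional $F$ is half the squared $L^2$-distance to the set $\{\underline\sigma^2\le v\le\overline\sigma^2\}$. Hence $F\circ R$ is continuous and non-negative on $L^2(\Omega)$, which is all we use about it.

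Let $\underline\alpha,\overline\alpha\in L^2(\Omega)$ with $\underline\alpha\ge\epsilon_0$ for a constant $\epsilon_0>0$. As in [10], the admissible set

$$
\mathcal A_{\rm ad}:=\{\alpha\in H^1(\Omega):\underline\alpha\le\alpha\le\overline\alpha\text{ a.e. in }\Omega\}
$$

is assumed to be non-empty.

**Problem $(\mathbb P)$.** For $\lambda>0$ and $2\le r<\infty$,

$$
\begin{aligned}
&\text{minimize}\quad J(\mathbf p,\alpha):=F\circ R(\operatorname{div}\mathbf p)+\frac\lambda r|\alpha|_{W^{1,r}(\Omega)}^r\quad\text{over }(\mathbf p,\alpha)\in H_0(\operatorname{div})\times\mathcal A_{\rm ad},\\
&\text{subject to}\quad\mathbf p\text{ solves (D) with weight }\alpha.
\end{aligned}
$$

Here $J:=+\infty$ if $\alpha\notin W^{1,r}(\Omega)$.

The following estimate takes the place of Mosco convergence. From Section 3 it uses only Proposition 3.1.

**Lemma 4.1.** *Let $\alpha_1,\alpha_2\in L^2(\Omega)$ satisfy $\alpha_1,\alpha_2\ge\epsilon_0$ and $\alpha_1-\alpha_2\in L^\infty(\Omega)$. If $\mathbf p_i$ solves* (D) *with weight $\alpha_i$, then*

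$$
|\operatorname{div}\mathbf p_1-\operatorname{div}\mathbf p_2|_B^2\le\frac{|f|_{L^2}^2}{2\epsilon_0}\,|\alpha_1-\alpha_2|_{L^\infty}.
$$

*Proof.* Put $\delta:=|\alpha_1-\alpha_2|_{L^\infty}/\epsilon_0$, $d_i:=\operatorname{div}\mathbf p_i$ and $u_i:=B^{-1}(d_i+K^*f)$. Since $\alpha_2\le(1+\delta)\alpha_1$, the field $\mathbf p_2/(1+\delta)$ lies in $\mathbf K(\alpha_1)$. Inserting it in (3.1) gives $(u_1,-d_2)\le(1+\delta)(u_1,-d_1)$. As $-d_1=K^*(f-Ku_1)$, it follows that

$$
(u_1,d_1-d_2)\le\delta\,(u_1,-d_1)=\delta\,(Ku_1,f-Ku_1)\le\frac\delta4|f|_{L^2}^2.
$$

Add the same inequality with the indices exchanged. The left-hand sides sum to $(u_1-u_2,d_1-d_2)=|d_1-d_2|_B^2$. ∎

The next theorem covers the full range $r>\max(2,\ell)$ of [10, Theorem 4.3].

**Theorem 4.2.** *Let $2\le r<\infty$ and $r>\ell$. Then $(\mathbb P)$ has a solution.*

*Proof.* Feasible pairs exist by Proposition 3.1. If $J=+\infty$ on all of them, each is a minimizer. Otherwise, let $(\mathbf p_n,\alpha_n)$ be a minimizing sequence with finite values.

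Since $F\ge0$, the sequence $\{\alpha_n\}$ is bounded in $W^{1,r}(\Omega)$. A subsequence therefore converges to some $\alpha^*$, weakly in $W^{1,r}(\Omega)$ and uniformly on $\overline\Omega$. The bounds pass to the limit and $W^{1,r}(\Omega)\subset H^1(\Omega)$, so $\alpha^*\in\mathcal A_{\rm ad}$.

Let $\mathbf p^*$ be any solution of (D) with weight $\alpha^*$. By Lemma 4.1, $\operatorname{div}\mathbf p_n\to\operatorname{div}\mathbf p^*$ in $L^2(\Omega)$ along the subsequence. Continuity of $F\circ R$ and weak lower semicontinuity of the norm give

$$
J(\mathbf p^*,\alpha^*)\le\liminf_{n\to\infty}J(\mathbf p_n,\alpha_n).
$$

Hence the feasible pair $(\mathbf p^*,\alpha^*)$ is optimal. ∎

## 5. Conclusion

For continuous positive weights, duality between (P) and (D) comes down to mollifying a field together with its bound and completing a square. For uniformly positive weights, the divergence of the solution of (D) is Hölder continuous, with exponent $1/2$, as a function of the weight in the supremum norm. Existence for $(\mathbb P)$ is then the direct method. The argument uses the compact embedding into $C(\overline\Omega)$, so it does not reach the case $r=\ell=2$, which is also outside [10, Theorem 4.3].
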